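# A Square-Root Barrier to Replacing Shape Competition by Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**—Amit, Geman, and Fan choose between two interpretations of an image with a test built online for that pair, which ignores the places where one is a slight shift of the other. Such comparisons can be very numerous, so one would prefer to give each interpretation a score. We determine the worst-case price of doing so. In our model, shapes have $n$ conditionally independent parts, each following a fixed, finite, informative model with positive probabilities, and the pose bins of a part are connected by overlaps. If a false candidate differs substantially from a correct one in at least $k$ parts, and only within tolerance elsewhere, competition errs with probability at most $e^{-ck}$, whatever $n$ is. We prove that the minimax error over *all* scores tends to $\Phi(-\gamma t)$ when $k/\sqrt n\to t$, where $\gamma$ is the value of a finite convex program. In particular, for $k=o(\sqrt n)$ no score is asymptotically better than a coin toss. The same lower bound holds for every procedure in which the two candidates exchange $o(n/k)$ bits, and this order is sharp. For straight strokes in independent clutter, counting spread edges nearly attains $\gamma$ when clutter is sparse.

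**Index Terms**—Shape detection, online competition, spread edges, intransitivity, minimax lower bounds, information complexity.

## 1 INTRODUCTION

A detector that tolerates no misses leaves ambiguities behind. Several candidates explain the same region, each with imprecise estimates of the poses of its parts, and one must be chosen. We ask how far the method proposed for this step by Amit, Geman, and Fan [1] can be simplified without losing accuracy.

### 1.1 Competition

In [1, Section 9], candidates meet in pairs. The edge locations of each are thickened, and a likelihood ratio is computed only from those locations of either candidate that lie outside the thickened version of the other. The data entering the test therefore depend on both opponents. The authors prefer this to separate likelihood evaluations on grounds of robustness. They also note its cost: long chains of overlapping detections produce a rapidly growing number of comparisons.

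### 1.2 Scoring

The natural improvement is to find a function $S(X,y)$ of the image $X$ and a single candidate $y$, and to prefer the candidate with the larger value. Candidates could then be sorted and pruned, and a suitably structured $S$ could be maximized by dynamic programming.

If the likelihood is too fragile, one might try spread edges, refinement of the poses, integration over the poses, or a large trained network. Our lower bounds cover all of these, because $S$ is an arbitrary function.

### 1.3 New Results

We use a fixed finite model for each of $n$ independent parts, with pose bins connected by overlaps (Section 3). Errors are worst-case over pairs of candidates that conflict in at least $k$ parts.

- **Scores Need $\sqrt n$ Differences.** Competition reaches any prescribed accuracy with $k$ independent of $n$. Every score needs $k$ of order $\sqrt n$. We find the exact limiting error at that scale and the exact error exponent for $\sqrt n\ll k\ll n$. An additive score attains both.
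- **Short Summaries Do Not Help.** For $k=O(\sqrt n)$, exchanging $o(n/k)$ bits between the candidates is asymptotically no better than using one additive score. A sufficiently large multiple of $n/k$ bits gives any prescribed accuracy.
- **Spreading Is Nearly the Best Score.** For strokes with pose bins of width $\ell$ and background edge density $q$, no score improves on the signal-to-noise constant of the spread-edge count by more than a factor $(1-q)^{-(\ell-1)/2}$.

Section 2 reviews earlier work. The model is given in Section 3 and the theorems in Section 4. Section 5 proves the upper bounds, and Sections 6, 7, and 8 prove the lower bounds, with one lemma deferred to the Appendix. Section 9 treats spread edges, and Section 10 discusses the scope of the results.

## 2 RELATED WORK

**Shape Interpretation.** The mathematical analysis in [1] concerns the indexing stage, as does the theory of testing hierarchies in [5]. Maximum and average pooling are compared in [6]. Part-based models such as [2], [9] rank configurations by a likelihood or an energy. We know of no earlier bound separating competition from arbitrary scores in this setting.

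**Tests and Rankings.** Robust pairwise tests are a classical alternative to maximum likelihood; see [4]. That a cycle of preferences obstructs ranking goes back to Condorcet. Jiang et al. [12] split comparison data into a gradient and a circulation, and Dong et al. [8] use cycles to bound the loss of scalar rewards. We apply such a splitting to one part. The issue here is how it limits arbitrary rankings of $n$ parts.

**Testing with Little Communication.** In zero-rate distributed testing of two fixed positive distributions, the optimal exponent is given by a projection that preserves marginals [11], [14]. Watanabe [16] gives an additive test with the optimal tradeoff of exponents, and proves second-order optimality among type-based tests. These are the closest statistical results. Our distributions approach each other, their decisive cells have vanishing mass, and our rules need not be type-based.

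**Information Complexity.** The conditioning argument and the Hellinger inequalities in the Appendix come from Bar-Yossef et al. [3], who used them for disjointness and for gaps in $\ell_\infty$ distance. Bounds linear in a small advantage were obtained for disjointness in [7], [10], and our second-difference estimate is in their spirit. In the gap problem, one must decide whether any coordinates are far apart. Here such coordinates are promised, and the image gives each side evidence about who is right. That evidence is what creates the threshold $\sqrt n$ and the constant $\gamma$.

## 3 COMPARING INTERPRETATIONS

### 3.1 Data Model

There are $n$ sites, one for each part. Site $i$ has a true state $\theta_i$ in a finite set $\Theta$ of class/pose pairs. Its data $X_i$ lie in a finite set $\Omega$ and have a strictly positive law $\mu_{\theta_i}$. The sites are independent given their states. We write $E_\theta$ for expectation under $\mu_\theta$.

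Let $\mathcal B$ be a family of $L$ nonempty subsets of $\Theta$, called *bins*. A candidate is a vector $y\in\mathcal B^n$, and it is *correct* if $\theta_i\in y_i$ for all $i$. Certain unordered pairs of disjoint bins, at least one, are declared *distinct*, written $u\perp v$. We assume:

**(A)** The graph on $\mathcal B$ that joins overlapping bins is connected.

Thus a large displacement can be made up of slight shifts. Define the sets of *ties* and *conflicts*,

$$\mathcal T=\{(\theta,u,v):\theta\in u\cap v\},\qquad \mathcal C=\{(\theta,u,v):\theta\in u,\ u\perp v\}.$$

For $1\le k\le n$, an *$(n,k)$-instance* is a sequence of $n$ triples $(\theta_i,y_i,y_i')\in\mathcal T\cup\mathcal C$, at least $k$ of which are conflicts. So $y$ is correct and $y'$ is false. Our lower bounds, and Theorem 1, remain true if $y'$ may also be wrong at sites where the two bins are not distinct.

The local model is fixed throughout, and constants may depend on it.

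### 3.2 Rules

A rule receives $X$ and the two candidates, in either order, and selects one. It may be randomized. Its *worst-case error* is the largest probability of selecting $y'$, over all $(n,k)$-instances and both orders.

A *scoring rule* selects the candidate with the larger value of $S(X,\cdot)$, and tosses a fair coin if the values are equal. Any rule that ranks the candidates consistently for each image has this form. Let $e(n,k)$ be the infimum of the worst-case error over scoring rules.

In a *$b$-bit rule*, each candidate is given to a separate processor. Both processors see all of $X$ and share random coins. They exchange at most $b$ bits, the last of which is the decision. We use one standard property [13]: for fixed $X$ and coins, $\mathcal B^n\times\mathcal B^n$ is partitioned into at most $2^b$ rectangles $K_1\times K_2$, on each of which the decision is constant.

### 3.3 Local Evidence

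For $f:\Omega\times\mathcal B\to\mathbb R$, put $\nabla f(\omega,u,v)=f(\omega,u)-f(\omega,v)$. For a triple $\tau=(\theta,u,v)$, put

$$m_\tau(f)=E_\theta\,\nabla f(X,u,v),\qquad s_\tau(f)=E_\theta\big[\nabla f(X,u,v)^2\big].$$

Define

$$\gamma=\max\Big\{\min_{\tau\in\mathcal C}m_\tau(f):\ m_\tau(f)=0\text{ and }s_\tau(f)\le1\text{ for all }\tau\in\mathcal T\Big\}.\tag{1}$$

Fix a bin $o$. We may normalize $f(\omega,o)=0$ without changing $\nabla f$. By (A) and positivity, the feasible set is then compact, so the maximum is attained at some $f^*$. Our second assumption is that the data are informative:

**(B)** $\gamma>0$.

This holds, for example, when the laws $\mu_\theta$ are linearly independent: choose $f$ with $E_\theta f(X,u)=\mathbf 1(\theta\in u)$ and rescale it.

The *additive score* is $S^*(X,y)=\sum_i f^*(X_i,y_i)$. The *competition* decides by the sign of

$$\sum_{i:\ y_i\perp y_i'}\nabla f^*(X_i,y_i,y_i').\tag{2}$$

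This is a part-by-part form of the rule in [1, Section 9.2]. It uses the same evidence as $S^*$, but omits the sites where the candidates are slight shifts of each other.

## 4 OVERVIEW OF THE RESULTS

All three theorems concern the model of Section 3 under (A) and (B). We write $\Phi$ for the standard normal distribution function.

**Theorem 1.** *There is $c>0$ such that, for all $n$ and $k$, the competition has worst-case error at most $e^{-ck}$. For each $1\le m\le n$, some $(m\lceil\log_2L\rceil+1)$-bit rule has worst-case error at most $e^{-cmk/n}$.*

**Theorem 2.** *Let $n\to\infty$.*

1. *If $k/\sqrt n\to t\in[0,\infty)$, then $e(n,k)\to\Phi(-\gamma t)$.*
2. *If $k/\sqrt n\to\infty$ and $k/n\to0$, then $\ln e(n,k)\sim-\gamma^2k^2/(2n)$.*

*The score $S^*$ attains the first limit when $t>0$, and it attains the second.*

**Theorem 3.** *Suppose $k/\sqrt n\to t\in[0,\infty)$ and $b=o(n/k)$. Then every $b$-bit rule has worst-case error at least $\Phi(-\gamma t)-o(1)$. The same holds for every rule that depends on the candidates only through their relative order under each of $J=o\big(n/(k\log^2n)\big)$ scores.*

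Theorem 1 is elementary and serves as the benchmark. The lower bounds rest on the following idea. A conflict moves one part a long way in the wrong direction. By (A), the part can be brought back through slight shifts, and these are hard to notice among the slight shifts at all the other sites. This produces cycles of interpretations, along which no score can keep decreasing.

## 5 UPPER BOUNDS

Let $A=\max|\nabla f^*|$, and consider an instance with $k'\ge k$ conflicts.

### 5.1 Competition

The sum (2) has $k'$ independent terms in $[-A,A]$, each of mean at least $\gamma$. By Hoeffding's inequality, it is nonpositive with probability at most $z^{k'}$, where $z=e^{-\gamma^2/(2A^2)}$.

For the second assertion of Theorem 1, choose a uniformly random set of $m$ sites. One processor sends its bins at those sites, and the other runs the competition on them. If $N_c$ conflicts are sampled, Maclaurin's inequality bounds the error by

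$$E\,z^{N_c}\le\big(1-(1-z)k/n\big)^m.$$

Theorem 1 follows with $c=1-z$. $\square$

### 5.2 The Additive Score

The difference $S^*(X,y)-S^*(X,y')$ is a sum of bounded independent terms. Its mean is at least $\gamma k'$, and its variance is $V\le n+A^2k'$. Bernstein's inequality bounds the error by

$$\exp\Big(-\frac{\gamma^2k'^2}{2(n+Ck')}\Big)\le\exp\Big(-\frac{\gamma^2k^2}{2(n+Ck)}\Big)$$

for a constant $C$. This is the upper bound in part 2 of Theorem 2.

Now let $k/\sqrt n\to t>0$. If $V\le\sqrt n$, the error is $o(1)$ by Chebyshev's inequality. Otherwise, the Berry–Esseen theorem bounds it by

$$\Phi\big(-\gamma k/\sqrt{n+A^2k}\big)+O(n^{-1/4})=\Phi(-\gamma t)+o(1).$$

Both estimates are uniform over instances. For $t=0$, a constant score has error $1/2$. This gives the upper bound in part 1.

## 6 A LEAST FAVORABLE PRIOR

Call $(\omega,u,v)\in\Omega\times\mathcal B^2$ a *cell*, and an *overlap cell* if $u\cap v\ne\emptyset$. A signed measure $\rho$ on triples induces one on cells:

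$$[\rho](\omega,u,v)=\sum_\theta\rho(\theta,u,v)\,\mu_\theta(\omega).$$

A bar denotes the exchange of $u$ and $v$. The words *symmetric* and *antisymmetric* refer to this exchange.

### 6.1 Duality

**Lemma 1.** *For every $\gamma'>\gamma$, there exist a strictly positive symmetric probability $\pi$ on $\mathcal T$, an antisymmetric signed measure $\sigma$ on $\mathcal T$, a probability $\nu$ on $\mathcal C$, and a function $h:\Omega\times\mathcal B\to\mathbb R$ with the following properties. With $w=[\pi]$ and sums taken over cells,*

$$\sum[\nu+\sigma]\,\nabla f=\sum w\,\nabla h\,\nabla f\quad\text{for all }f,\tag{3}$$

*and $\|h\|^2:=\sum w\,(\nabla h)^2\le\gamma'^2$.*

**Proof.** Let $\mathcal F$ be the space of functions with $f(\cdot,o)=0$. Let $\mathcal F_0$ be the subspace on which $m_\tau=0$ for all ties. By (1) and scaling, every $f\in\mathcal F_0$ satisfies $\min_{\mathcal C}m_\tau(f)\le\gamma(\max_{\mathcal T}s_\tau(f))^{1/2}$. Hence

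$$2\min_{\mathcal C}m_\tau(f)-\max_{\mathcal T}s_\tau(f)\le\gamma^2.$$

The expression $2\sum\nu(\tau)m_\tau(f)-\sum\pi_0(\tau)s_\tau(f)$ is concave in $f$. It is linear in the probabilities $\nu$ on $\mathcal C$ and $\pi_0$ on $\mathcal T$, which range over a compact convex set. By the minimax theorem [15], some pair $(\nu,\pi_0)$ makes it at most $\gamma^2$ for all $f\in\mathcal F_0$. Applying this to all real multiples of $f$ gives

$$\Big(\sum\nu(\tau)m_\tau(f)\Big)^2\le\gamma^2\sum\pi_0(\tau)s_\tau(f),\qquad f\in\mathcal F_0.$$

Since $s_\tau$ is symmetric, we may take $\pi_0$ symmetric. Let $\pi$ be the mixture giving weight $\gamma^2/\gamma'^2$ to $\pi_0$ and the rest to the uniform law on $\mathcal T$.

By (A), $\langle f,g\rangle=\sum w\,\nabla f\,\nabla g$ is an inner product on $\mathcal F$. The functional $\sum\nu(\tau)m_\tau$ has norm at most $\gamma'$ on $\mathcal F_0$. It therefore equals $\langle h,\cdot\rangle$ there, for some $h\in\mathcal F_0$ with $\|h\|\le\gamma'$.

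On $\mathcal F$, the functional $\langle h,\cdot\rangle-\sum\nu(\tau)m_\tau$ vanishes on the common kernel of the $m_\tau$, $\tau\in\mathcal T$. So it equals $\sum_{\mathcal T}\sigma(\tau)m_\tau$ for some $\sigma$. Because $m_{\bar\tau}=-m_\tau$, we may take $\sigma$ antisymmetric. This proves (3) on $\mathcal F$, and hence for all $f$. $\square$

### 6.2 The Prior

Fix $\gamma'>\gamma$ and the objects of Lemma 1. Constants may now depend on them. For small $\epsilon>0$,

$$\rho=(1-\epsilon)\pi+\epsilon\sigma+\epsilon\nu$$

is a probability on $\mathcal T\cup\mathcal C$ that gives mass $\epsilon$ to conflicts. Draw the $n$ triples independently from $\rho$. Then $(X,y,y')$ has law $P^n$, where $P=[\rho]$. For any rule,

$$\text{worst-case error}\ \ge\ \text{error under this prior}-\Pr\big(\mathrm{Bin}(n,\epsilon)<k\big).\tag{4}$$

Define

$$j=\epsilon\,w\,\nabla h,\qquad R=P-j.$$

The measure $j$ is antisymmetric and vanishes off the overlap cells. On those cells $R=w+O(\epsilon)>0$. Thus $R$ is a probability for small $\epsilon$.

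Since $w$ is symmetric, (3) gives $\sum R\,\nabla f=0$ for every $f$. Taking $f$ to be the indicator of $(\omega,u)$ yields

$$\sum_vR(\omega,u,v)=\sum_vR(\omega,v,u).\tag{5}$$

In other words, for every value of the local data, $R$ is a circulation on the bins.

## 7 CYCLES OF INTERPRETATIONS

**Lemma 2.** *Let $r=L!$. For every score, the event $\mathcal E=\{S(X,y)\le S(X,y')\}$ satisfies $R^n(\mathcal E)\ge1/r$.*

**Proof.** A nonnegative circulation is a sum of constant flows around simple directed cycles, with loops allowed. To see this, repeatedly follow positive arcs until a cycle closes, and subtract the smallest flow on that cycle. By (5), the conditional law $R(u,v\mid\omega)$ is therefore a mixture of uniform laws on the arcs of such cycles.

Draw $X$ from its marginal under $R^n$. Independently at each site, draw a cycle from the mixture for $X_i$, choose a uniform starting point, and walk $r$ steps around the cycle. Every cycle length divides $r$, so this gives candidates

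$$y^{(0)},y^{(1)},\dots,y^{(r)}=y^{(0)}.$$

Each triple $(X,y^{(a)},y^{(a+1)})$ has law $R^n$. The score cannot strictly decrease at all $r$ steps. Taking expectations gives $rR^n(\mathcal E)\ge1$. $\square$

**Proof of the lower bound in Theorem 2, part 2.** On the support of $P$, write $R/P=1-Z$. Then $Z=\epsilon\nabla h+O(\epsilon^2)$ on overlap cells, $Z=0$ elsewhere, and $\sum PZ=0$. Consequently $|\ln(R/P)|=O(\epsilon)$, and

$$\sum R\ln(R/P)=\sum P\,(1-Z)\ln(1-Z)=\tfrac12\epsilon^2\|h\|^2+O(\epsilon^3).$$

By Chebyshev's inequality, outside a set of $R^n$-probability at most $1/(2r)$, the variable $\ln(R^n/P^n)$ exceeds its mean by at most $O(\epsilon\sqrt n)$. With Lemma 2, this gives

$$P^n(\mathcal E)\ge\frac1{2r}\exp\Big(-\tfrac12n\epsilon^2\gamma'^2-O\big(n\epsilon^3+\epsilon\sqrt n\big)\Big).$$

The scoring rule errs with probability at least $P^n(\mathcal E)/2$ under the prior.

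Take $\epsilon=(1+\eta)k/n$ with $\eta>0$ fixed. The binomial term in (4) is $e^{-\Omega(k)}$, which is negligible because $k^2/n=o(k)$. Hence

$$\ln e(n,k)\ge-(1+o(1))\,(1+\eta)^2\,\frac{\gamma'^2k^2}{2n}.$$

Let $\eta\downarrow0$ and $\gamma'\downarrow\gamma$. $\square$

## 8 REMOVING THE CIRCULATION

For $k=O(\sqrt n)$, Lemma 2 does not give the exact error. We need a stronger fact: a rule that exchanges few bits can hardly detect a circulation at all.

**Lemma 3.** *Assume (A). For $1\le i\le n$, let $P_i$ and $Q_i$ be probabilities on $\mathcal B^2$ with the same first marginal and the same second marginal. Suppose both give mass at least $\lambda>0$ to every ordered pair of overlapping bins, and $\|P_i-Q_i\|_1\le\delta$. If $\mathcal A$ is a union of members of a partition of $\mathcal B^n\times\mathcal B^n$ into at most $2^b$ rectangles, then*

$$\Big|\Big(\prod_iP_i\Big)(\mathcal A)-\Big(\prod_iQ_i\Big)(\mathcal A)\Big|\le\frac{90L^2}{\lambda}\,b\,\delta.$$

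The bound does not depend on $n$. It is proved in the Appendix.

### 8.1 Rules with Few Bits

We prove the first assertion of Theorem 3. If $t>0$, take $\epsilon=(k+k^{2/3})/n$. If $t=0$, take $\epsilon=a_nk/n$, where $a_n\to\infty$ sufficiently slowly. In both cases

$$\epsilon\sqrt n\to t,\qquad b\epsilon\to0,\qquad \Pr\big(\mathrm{Bin}(n,\epsilon)<k\big)\to0.$$

Present the candidates in random order. The error under the prior is

$$\tfrac12P^n(\text{second is chosen})+\tfrac12\bar P^n(\text{first is chosen}).\tag{6}$$

Put $W=(P+\bar P)/2$ and $Q=W+j$. For small $\epsilon$, $Q$ is a probability, and

$$P-Q=(R-\bar R)/2.$$

By (5), for each $\omega$ this difference has zero row sums and zero column sums. So $P$ and $Q$ give the same law to $\omega$, and their conditional laws given $\omega$ have the same marginals.

Both $P$ and $Q$ equal $w+O(\epsilon)$. After conditioning on $X$ and the coins, Lemma 3 therefore applies with a fixed $\lambda$ and $\delta=O(\epsilon)$. It applies equally to $\bar P$ and $\bar Q$. Replacing $P$ by $Q$ in (6) thus changes the error by $O(b\epsilon)=o(1)$.

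After the replacement, every rule has error at least

$$\tfrac12\sum\min(Q^n,\bar Q^n)=\tfrac12E_{Q^n}\min(1,e^{-\Lambda}),\qquad\Lambda=\ln(Q^n/\bar Q^n).\tag{7}$$

Write $Q=W(1+Y)$ and $\bar Q=W(1-Y)$. Here $Y=\epsilon\nabla h+O(\epsilon^2)$ on overlap cells, $Y=0$ elsewhere, and $\sum WY=0$. Each site contributes $2Y+O(\epsilon^3)$ to $\Lambda$. Under $Q$, this contribution is $O(\epsilon)$, with mean $2\epsilon^2\|h\|^2+O(\epsilon^3)$ and variance $4\epsilon^2\|h\|^2+O(\epsilon^3)$.

By the central limit theorem, $\Lambda$ converges in law to $N(2a^2,4a^2)$, where $a=t\|h\|$. (The limit is zero if $a=0$.) A Gaussian integration shows that (7) tends to $\Phi(-a)\ge\Phi(-\gamma't)$. Now apply (4) and let $\gamma'\downarrow\gamma$. $\square$

### 8.2 Scores

We use the standard protocol for comparing integers [13]. Given $X$, replace the values of a score by their ranks among its at most $L^n$ distinct values. A rank has $O(n)$ binary digits.

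The processors find the first digit at which their ranks differ, if there is one, by binary search. They test equality of prefixes with $\lceil3\log_2n\rceil$ shared random parities. This determines the order of the two scores using $O(\log^2n)$ bits, with failure probability $O(n^{-3}\log n)$.

Thus $J=o\big(n/(k\log^2n)\big)$ comparisons can be simulated with $o(n/k)$ bits and total failure probability $o(1)$. This completes the proof of Theorem 3. The case $J=1$ is the lower bound in part 1 of Theorem 2, whose proof is now also complete. $\square$

## 9 SPREAD EDGES

We now estimate $\gamma$ for the edge model of [1]. A site is a row of at least $2\ell+1$ pixels crossing a straight stroke, with $\ell\ge2$. The state $\theta$ is the pixel where the stroke lies. Edges appear independently, with probability $p$ at $\theta$ and probability $q$ elsewhere, where $0<q<p<1$.

The bins are the windows of $\ell$ consecutive pixels, and disjoint windows are distinct. Assumption (A) holds. In this section $X_z$ denotes the edge indicator at pixel $z$ of one site. Put

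$$H=\frac{q^2}{p}+\frac{(1-q)^2}{1-p},\qquad
\gamma_+^2=\frac{(p-q)^2H}{2(\ell-1)q(1-q)},\qquad
\gamma_{spr}^2=\frac{(p-q)^2(1-q)^{\ell-1}}{2(1-p)\big(1-(1-q)^{\ell-1}\big)}.$$

**Proposition.** *In this model, the spread edge $f(X,u)=\max_{z\in u}X_z$, suitably rescaled, achieves the value $\gamma_{spr}$ in (1), and*

$$0<\gamma_{spr}\le\gamma\le\gamma_+\le(1-q)^{-(\ell-1)/2}\,\gamma_{spr}.$$

*For $\ell=2$, we have $\gamma=\gamma_+$.*

**Proof.** For the spread edge, every conflict has $m_\tau=(p-q)(1-q)^{\ell-1}$. A tie between windows $d$ pixels apart has $m_\tau=0$ and

$$s_\tau=2(1-p)(1-q)^{\ell-1}\big(1-(1-q)^d\big).$$

This is largest at $d=\ell-1$, which gives $\gamma_{spr}$.

For the upper bound, take $u=[2,\ell+1]$ and $v=[\ell+1,2\ell]$. These windows share only the pixel $z=\ell+1$. Let $D=\nabla f^*(X,u,v)$.

If $\theta\in u\setminus\{z\}$, the window $[1,\ell]$ ties with $u$ and conflicts with $v$, so $E_\theta D\ge\gamma$. In the same way, the window $[\ell+2,2\ell+1]$ shows that $E_\theta D\le-\gamma$ for $\theta\in v\setminus\{z\}$. Finally, $E_zD^2\le1$.

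Let $E_0$ denote expectation under pure background, and let $g_\theta$ be the density of $\mu_\theta$ relative to background. Under background the $g_\theta$ are independent, with mean one, variance $\chi=(p-q)^2/(q(1-q))$, and $E_0[1/g_\theta]=H$. Set

$$U=\sum_{\theta\in u\setminus\{z\}}g_\theta-\sum_{\theta\in v\setminus\{z\}}g_\theta.$$

By the Cauchy–Schwarz inequality,

$$\big(2(\ell-1)\gamma\big)^2\le\big(E_0[DU]\big)^2\le E_0[g_zD^2]\;E_0[U^2/g_z]\le2(\ell-1)\chi H.$$

Thus $\gamma\le\gamma_+$. The last inequality of the proposition follows from $(1-p)H\le1-q$ and $1-(1-q)^{\ell-1}\le(\ell-1)q$.

For $\ell=2$, let $\kappa=q(1-p)/(p(1-q))$, and let $f$ equal $0$, $1$, or $1+\kappa$ when the window holds zero, one, or two edges. Ties have mean zero and second moment at most $2q(1-q)(1-p+p\kappa^2)$. Conflicts have mean $(p-q)(1-q+q\kappa)$. The square of this mean, divided by that second moment, equals $\gamma_+^2$. $\square$

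**Example.** Take $p=0.8$, $q=0.05$, and $\ell=5$. Then $2.48\le\gamma\le2.59$. As $n\to\infty$, the best score needs about $0.9\sqrt n$ conflicts to reach an error of one percent.

Now run the competition with spread edges in place of $f^*$. A correct window responds with probability $p_*=1-(1-p)(1-q)^{\ell-1}$, and a disjoint one responds independently with probability $q_*=1-(1-q)^\ell$. Chernoff's bound gives an error of at most

$$\Big(\sqrt{p_*q_*}+\sqrt{(1-p_*)(1-q_*)}\Big)^{2k}\le0.63^k.$$

Ten conflicts therefore suffice for every $n$.

## 10 DISCUSSION

Competition and the best score can use the same local evidence. Competition gains by omitting the noise from sites at which its two candidates nearly agree. Theorem 2 shows that no processing of the image and a single candidate reproduces this cancellation. Theorem 3 shows that, for bounded $k$, any fixed advantage over guessing requires exchanging a constant fraction of the bits needed to describe a candidate. In this sense the tests must be built online.

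The obstruction comes from chains of overlaps. Suppose the laws $\mu_\theta$ are linearly independent, and drop (A). If some distinct pair of bins is joined by a chain of overlaps, our lower bounds apply within that component. In particular, requiring a wider fixed gap between distinct windows changes only $\gamma$. If no distinct pair is so joined, choose $f(\cdot,u)$ to depend only on the component of $u$, with mean one on the states of that component and zero on all others. Ties then cancel exactly, and the resulting score has error $e^{-\Omega(k)}$.

The results have three limitations. First, they concern many separately misaligned parts with a fixed amount of evidence each. They do not apply to a single rigid pose error, and they predict no large gap for a six-character plate. Second, the candidates are fixed before the noise is drawn. If a known algorithm computes the list from the image, a score could reconstruct the rivals and run the competitions internally, although this would save none of them. Third, we have not determined the exact error exponent when $k$ is proportional to $n$.

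## APPENDIX

We prove Lemma 3. For $x\in[0,1]$, let $M_i=(1-x)Q_i+xP_i$ and $M=\prod_iM_i$. It suffices to bound the derivative of $M(\mathcal A)$ in $x$. Draw $(y,y')$ from $M$, and let $\Pi$ be the rectangle that contains it.

Write $d(F,G)=\|\sqrt F-\sqrt G\|_2$. This is a metric on probabilities, and it satisfies $d^2(F,G)=2-2\sum\sqrt{FG}\le\mathrm{KL}(F\|G)$.

### A.1 Conditioning

At each site, independently choose one of the two candidates by a fair coin. Let $D_i$ record the choice and the chosen candidate's bin at site $i$. Given $D_{-i}=(D_a)_{a\ne i}$, the vectors $y_{-i}$ and $y'_{-i}$ are independent.

Fix $i$ and a value of $D_{-i}$. For any bins $u,v$, let $F_{uv}$ be the conditional law of $\Pi$ when $(u,v)$ is substituted at site $i$. Since each value $K$ of $\Pi$ is a rectangle,

$$F_{uv}(K)=\alpha_u(K)\,\beta_v(K)\tag{8}$$

for some nonnegative functions $\alpha_u$ and $\beta_v$. Let $\Delta_i$ be the largest of the numbers $d^2(F_{uu},F_{uv})$ and $d^2(F_{uv},F_{vv})$ over overlapping bins $u,v$. It is a function of $D_{-i}$.

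### A.2 Information

The pairs $(y_i,y_i')$ are independent given $D=(D_1,\dots,D_n)$. Hence

$$\sum_iI(\Pi;y_i,y_i'\mid D)\le I(\Pi;y,y'\mid D)\le b\ln2.$$

For fixed $D_{-i}$, the $i$th term equals

$$\frac12\sum_{u,v}M_i(u,v)\Big[\mathrm{KL}(F_{uv}\|F_{u\cdot})+\mathrm{KL}(F_{uv}\|F_{\cdot v})\Big],$$

where $F_{u\cdot}$ and $F_{\cdot v}$ are the row and column mixtures under $M_i$. For overlapping $u\ne v$, two terms of this sum already contribute at least

$$\frac\lambda2\Big[d^2(F_{uu},F_{u\cdot})+d^2(F_{uv},F_{u\cdot})\Big]\ge\frac\lambda4\,d^2(F_{uu},F_{uv}).$$

The same argument applies to columns. Therefore

$$\sum_iE\Delta_i\le\frac{4b\ln2}{\lambda}.\tag{9}$$

### A.3 Second Differences

By (A) and the triangle inequality, $d(F_{oo},F_{uu})\le2L\sqrt{\Delta_i}$ for every bin $u$. By (8) and the arithmetic-geometric mean inequality,

$$\sqrt{F_{oo}F_{uo}}+\sqrt{F_{ou}F_{uu}}=\sqrt{\alpha_o\alpha_u}\,(\beta_o+\beta_u)\ge2\sqrt{F_{oo}F_{uu}}.$$

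Summing over rectangles gives $d^2(F_{oo},F_{uo})\le2d^2(F_{oo},F_{uu})$. Symmetrically, $d^2(F_{oo},F_{ov})\le2d^2(F_{oo},F_{vv})$. It follows that

$$d^2(F_{uo},F_{ov})\le32L^2\Delta_i\quad\text{for all }u,v.$$

Put $G_{uv}=F_{uv}+F_{oo}-F_{uo}-F_{ov}$. By (8), $F_{uv}F_{oo}=F_{uo}F_{ov}$. So, on every rectangle,

$$G_{uv}\ge2\sqrt{F_{uo}F_{ov}}-F_{uo}-F_{ov}=-\big(\sqrt{F_{uo}}-\sqrt{F_{ov}}\big)^2.$$

The signed measure $G_{uv}$ has total mass zero, so its positive and negative parts have equal mass. Consequently

$$|G_{uv}(\mathcal A)|\le32L^2\Delta_i.\tag{10}$$

### A.4 Interpolation

Differentiating the product $M$ one site at a time gives

$$\frac{d}{dx}M(\mathcal A)=\sum_iE\sum_{u,v}(P_i-Q_i)(u,v)\,F_{uv}(\mathcal A).$$

Since $P_i-Q_i$ has zero row sums and zero column sums, we may replace $F_{uv}$ by $G_{uv}$. By (9) and (10),

$$\Big|\frac{d}{dx}M(\mathcal A)\Big|\le32L^2\delta\sum_iE\Delta_i\le\frac{128\ln2}{\lambda}L^2b\delta\le\frac{90L^2}{\lambda}\,b\delta.$$

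Integrating over $x\in[0,1]$ proves the lemma. $\square$
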